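# Local Estimation of Well-Conditioned Convex Network Flows Has Quasi-Polynomial Query Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus-based methods for minimum cost network optimization make the flow on each edge depend on a whole neighborhood, which can be exponentially large. This paper determines how much of the network an edge has to inspect. We assume that the second derivatives of the edge costs lie within a fixed ratio κ > 1 of one another and that the graph has spectral gap at least γ. The flows must be estimated with relative root-mean-square error ε over all edges. For sufficiently small γ and ε, we prove that $(1/\gamma)^{\Theta(\log(1/\varepsilon))}$ queries per edge are sufficient and, in the worst case, necessary, where the constants in the exponent depend only on κ. The upper bound does not depend on the size or the degrees of the network. It is attained by a multilevel method that solves discrete Poisson equations with random walks. The lower bound applies to every randomized algorithm, even if the graph is known and the costs are known and have Lipschitz Hessians. It uses parallel edges, and it extends to simple graphs of degree at most four when $\varepsilon\ge\gamma^{1/10}$. Thus the polynomial complexity available for quadratic costs is lost under any fixed amount of nonlinearity.**

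## I. INTRODUCTION

Distributed methods for network optimization are usually compared by their number of communication rounds. After $r$ rounds, however, the estimate held by an edge may depend on every node within distance $r$. In a large network it is natural to ask whether an edge can learn its optimal flow by consulting far fewer nodes.

We study this question for the minimum cost network optimization problem. Each edge of a directed graph has a convex cost, each node has a supply, and the goal is the cheapest flow that meets the supplies. Jadbabaie, Ozdaglar and Zargham [1] showed that the dual Newton step for this problem solves a discrete Poisson equation, and that consensus computes it at a rate set by a spectral gap. They closed by suggesting that PageRank-type algorithms could make this computation more scalable. Later work improved the distributed solver [2], [3] but kept the synchronous exchange among all nodes.

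For quadratic costs the suggestion is sound. Random walks estimate single coordinates of the solution of a linear system [4], and Andoni, Krauthgamer and Pogrow [5] obtain polylogarithmic time for well-conditioned diagonally dominant systems. For nonquadratic costs, the closest work is that of Rebeschini and Tatikonda [6]. They prove that the sensitivity of the optimal flow decays with distance on expanders, and they use this to restrict computation to a ball. The best general query bound we know comes from simulating an accelerated dual gradient method on a ball, in the manner of [7]. For a fixed curvature ratio κ and maximum degree $d_{\max}$, it is $d_{\max}^{O(\gamma^{-1/2}\log(1/\varepsilon))}$.

We show that, for fixed κ > 1, small spectral gap γ and small relative root-mean-square error ε, the worst-case number of queries per edge is
$$(1/\gamma)^{\Theta(\log(1/\varepsilon))}.$$
The upper bound replaces $\gamma^{-1/2}\log d_{\max}$ in the exponent by $\log(1/\gamma)$. The lower bound shows that neither Newton steps nor any other device can make the complexity polynomial in $1/\gamma$ and $1/\varepsilon$. We also show that averaging the error over edges is necessary: a prescribed edge of an $N$-node expander can require $N^{\Omega(1)}$ queries.

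The upper bound combines random walks with operator splitting [8], [9] and the telescoping idea of multilevel Monte Carlo and multilevel Picard methods [10], [11]. The main new construction is the lower bound. Superpolynomial lower bounds in terms of degree and accuracy are known for local matching algorithms [12], but matching is a linear program with no curvature bound. Here the costs can be arbitrarily close to quadratic. We build a network whose slight nonlinearity measures the $\ell_1$ norm of a hidden vector, while a few samples of its inputs depend almost entirely on second moments. Each level of a hierarchy of such networks weakens the signal by a constant factor and multiplies the number of queries by a power of $1/\gamma$.

Section II gives the model and the random walk solver. Section III proves the upper bound and Section IV the lower bound. Section V treats bounded degrees and prescribed edges, and Section VI concludes.

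*Basic Notation and Notions:* A prime on a vector or matrix denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. For a random vector $Z$ we write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants unless κ is said to be fixed.

## II. NETWORK OPTIMIZATION WITH LOCAL QUERIES

Consider a connected directed graph with $N$ nodes and $E$ edges. Parallel edges are allowed and loops are not. Let $A$ be the incidence matrix, with $A_{ie}=1$ if $e$ leaves $i$ and $A_{ie}=-1$ if $e$ enters $i$. For supplies $b$ summing to zero, let $x^*$ solve
$$\text{minimize } f(x)=\sum_e\phi_e(x_e)\quad\text{subject to } Ax=b. \tag{1}$$
Let $d_i$ be the number of edges at node $i$, let $D=\operatorname{diag}(d_i)$, and let $P=I-\frac12D^{-1}AA'$ be the lazy random walk. Its spectral gap is
$$\min_{\lambda\text{ nonconstant}}\ \frac{\|A'\lambda\|^2}{2\min_a\sum_i d_i(\lambda_i-a)^2}. \tag{2}$$

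*Assumption 1:* For given $\kappa>1$ and $\gamma\in(0,1]$:

(a) Each $\phi_e$ is twice continuously differentiable, with $\kappa^{-1/2}\le\phi_e''\le\kappa^{1/2}$ on $\mathbb R$.

(b) The spectral gap is at least γ.

Any common positive bounds on the $\phi_e''$ with ratio κ take the form (a) after rescaling $f$. We set
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
A feasible flow is optimal exactly when $\nabla f(x)=A'\lambda$ for some vector of potentials λ. Equivalently, $x_e=g_e(\lambda_i-\lambda_j)$ on each edge $e$ from $i$ to $j$, where $g_e=(\phi_e')^{-1}$.

### A. Local Algorithms

A *query* returns one of the following: the degree of a node, its supply, its $l$-th incident edge with endpoints and orientation, or the cost function of an edge. A *local algorithm* is given an edge $e$ and the parameters $\kappa,\gamma$ and $\varepsilon\in(0,1)$. It makes adaptive, possibly random, queries and returns a number $\hat x_e$. Computation between queries is not charged.

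Let $x^0_e$ be the minimizer of $\phi_e$. The algorithm has *accuracy* ε if
$$\|\hat x-x^*\|_{L^2}\le\varepsilon R,\qquad R=\|x^*\|+\|x^0\|. \tag{3}$$
When zero flow is cheapest on every edge, $x^0=0$ and (3) is the usual relative error. We do not require $\hat x$ to be exactly feasible.

Let $Q(\kappa,\gamma,\varepsilon)$ be the least worst-case number of queries of an algorithm that has accuracy ε on all instances satisfying Assumption 1.

### B. Solving the Poisson Equation by Random Walks

Let $\Pi=A'(AA')^+A$ be the orthogonal projection onto the range of $A'$. Applying Π amounts to solving one Poisson equation.

A *$T$-probe* from an edge $e$ chooses a uniform endpoint $i$ of $e$ and a uniform $\tau\in\{0,\dots,T-1\}$. It runs τ steps of $P$ from $i$, reaching a node $j$, and then chooses a uniform edge $\tilde e$ at $j$. This takes $O(T)$ queries.

*Proposition 1:* Let Assumption 1 hold and let $\Pi_T=\frac12A'\sum_{\tau<T}P^\tau D^{-1}A$. For every $z\in\mathbb R^E$:

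(a) $\Pi_T=\Pi_T\Pi$, $\|\Pi_T\|\le1$ and $\|\Pi-\Pi_T\|\le e^{-\gamma T}$.

(b) $\mathbb E[TA_{ie}A_{j\tilde e}z_{\tilde e}]=(\Pi_Tz)_e$ and $\mathbb E[TA_{ie}b_j/d_j]=(\Pi_Tx^*)_e$.

(c) $\sum_e\mathbb E z_{\tilde e}^2=\|z\|^2$ and $\sum_e\mathbb E(b_j/d_j)^2\le\|x^*\|^2$.

*Proof:* Let $S=\frac12A'D^{-1}A$. Since $A'P=(I-S)A'$, we have $\Pi_T=I-(I-S)^T$, where $T$ is an exponent. The symmetric matrix $S$ has the same kernel as $A$. Its nonzero eigenvalues are those of $I-P$, so they lie in $[\gamma,1]$. This proves (a).

The first identity in (b) follows from the definition of a probe. If $e$ is uniform, then $i$ and $j$ have the stationary distribution, so $\tilde e$ is uniform. This gives the first identity in (c). Finally, $b_j/d_j$ is the conditional mean of $A_{j\tilde e}x^*_{\tilde e}$ given $j$. The remaining claims follow from this and Jensen's inequality. ∎

If every cost is $x^2/2$, then $x^*=\Pi x^*$. Averaging probes then gives accuracy ε with a number of queries polynomial in $1/\gamma$ and $1/\varepsilon$.

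## III. MULTILEVEL RANDOM WALK METHOD

### A. Basic Relation

Let $\pi_e(y)$ be the solution $x$ of $x+\phi_e'(x)=y$, and let $r_e(y)=2\pi_e(y)-y$. The next proposition is the Peaceman–Rachford form of the optimality conditions [8], [9].

*Proposition 2:* Let Assumption 1 hold. Then $\pi_e$ is 1-Lipschitz and $r_e$ is ρ-Lipschitz. The vector $y^*=x^*+\nabla f(x^*)$ satisfies $\pi(y^*)=x^*$ and
$$y^*=(I-2\Pi)\,r(y^*)+2\Pi x^*. \tag{4}$$
Moreover, $\|y^*\|$ and $\|r(0)\|+\|x^*\|$ are both at most $R_0=2\sqrt\kappa R$.

*Proof:* The derivatives of $\pi_e$ and $r_e$ are $1/(1+\phi_e'')$ and $(1-\phi_e'')/(1+\phi_e'')$. Equation (4) follows from $r(y^*)=x^*-\nabla f(x^*)$ and $\Pi\nabla f(x^*)=\nabla f(x^*)$. The norm bounds hold because $\|\nabla f(x^*)\|\le\sqrt\kappa\|x^*-x^0\|$ and $\pi_e(0)$ lies between $0$ and $x^0_e$. ∎

### B. The Method

We iterate (4), but apply the random walks to the differences between successive iterates. Recent differences are small, so they need only short walks and few samples. Set
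$$\beta=\sqrt\rho,\qquad \omega=\frac{\beta(1-\beta)}{20},\qquad T=\Big\lceil\frac{\ln(1/\omega)}{\gamma}\Big\rceil,\qquad n=\lceil T/\omega\rceil^2 .$$
We define random routines $Y_t(e)$ and $Z_s(e)$ recursively. Every call uses fresh randomness. Let $Y_0(e)=0$, $Z_0(e)=r_e(0)$ and
$$Z_s(e)=r_e(Y_s(e))-r_e(Y_{s-1}(e)),\qquad s\ge1 .$$
To draw $X_{s,l}(e)$, run an $lT$-probe from $e$ and return
$$X_{s,l}(e)=Z_s(e)-2lTA_{ie}\Big(A_{j\tilde e}Z_s(\tilde e)-\mathbf 1_{s=0}\,\frac{b_j}{d_j}\Big).$$
Let $\bar X_{s,l}(e)$ be the average of $n^l$ independent copies, and let
$$Y_t(e)=\sum_{l=1}^{t}\bar X_{t-l,\,l}(e).$$
The method returns $\hat x_e=\pi_e(Y_t(e))$. Different edges need no coordination.

### C. Convergence Rate and Query Count

*Theorem 1:* Let Assumption 1 hold and let $t=\lceil2\ln(2\sqrt\kappa/\varepsilon)/\ln(1/\rho)\rceil$. Then the method has accuracy ε, and
$$Q(\kappa,\gamma,\varepsilon)\le\Big(\frac{2}{\gamma\rho(1-\rho)}\Big)^{Ct}.$$

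*Proof:* We show by induction that $\|Y_t-y^*\|_{L^2}\le\beta^tR_0$ for every $t$. Proposition 2 gives the case $t=0$.

Assume the bound at all indices below $t$, and let $\zeta_s=\|Z_s\|_{L^2}+\mathbf 1_{s=0}\|x^*\|$. Then $\zeta_0\le R_0$, and for $1\le s<t$,
$$\zeta_s\le\rho(\beta^s+\beta^{s-1})R_0\le2\beta^sR_0 .$$
By Proposition 1, $\|X_{s,l}\|_{L^2}\le3lT\zeta_s$. The mean of $X_{s,l}$ is within $2e^{-\gamma lT}\zeta_s$ of
$$a_s=(I-2\Pi)\,\mathbb EZ_s+\mathbf 1_{s=0}\,2\Pi x^* .$$
Therefore
$$\|\bar X_{s,l}-a_s\|_{L^2}\le\big(2e^{-\gamma lT}+3lTn^{-l/2}\big)\zeta_s\le(2+3l)\,\omega^l\zeta_s .$$
The means $\mathbb EZ_s$ telescope, so (4) gives
$$\sum_{s<t}a_s-y^*=(I-2\Pi)\big(\mathbb E\,r(Y_{t-1})-r(y^*)\big).$$
Since $I-2\Pi$ is orthogonal, this vector has norm at most $\rho\beta^{t-1}R_0=\beta^{t+1}R_0$. Adding the estimates,
$$\|Y_t-y^*\|_{L^2}\le\beta^tR_0\Big[\beta+\sum_{l\ge1}(4+6l)\Big(\frac{1-\beta}{20}\Big)^l\Big]\le\beta^tR_0 .$$
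This completes the induction. As π is 1-Lipschitz, the stated $t$ gives (3).

Let $q_t$ be the largest number of queries in a call to $Y_s$ with $s\le t$. Then $q_0=0$ and
$$q_t\le\sum_{l=1}^tn^l\,(ClT+4q_{t-l}).$$
Since $\sum_{l\ge1}(l+4)10^{-l}<1$, induction gives $q_t\le CT(10n)^t$. The stated bound follows from $\omega\ge\rho(1-\rho)/40$. ∎

For fixed κ and $\gamma,\varepsilon\le\frac12$, the bound is $(1/\gamma)^{O(\log(1/\varepsilon))}$.

## IV. A MATCHING LOWER BOUND

For the rest of the paper, let
$$\theta=1/\lceil\max\{1/\rho,\,10^4\}\rceil,\qquad\eta=\theta^2 .$$

*Theorem 2:* There is an absolute constant $\gamma_0>0$ with the following property. Let $\kappa>1$ and $\gamma\le\gamma_0$, and let $H\ge1$ be an integer with $\varepsilon\le\theta^{5H}$. Then
$$Q(\kappa,\gamma,\varepsilon)\ge\gamma^{-H/11}.$$
The bound holds on a single network whose graph and costs are known to the algorithm, with $x^0=0$ and $|\phi_e'''|\le1$. Only the supplies are unknown.

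Taking $H=\lfloor\ln(1/\varepsilon)/(5\ln(1/\theta))\rfloor$ and using Theorem 1, we obtain $Q=(1/\gamma)^{\Theta(\log(1/\varepsilon))}$ for fixed κ, $\gamma\le\gamma_0$ and $\varepsilon\le\theta^5$. The rest of this section proves Theorem 2.

### A. The Network

Let ℓ be the largest multiple of 4 with $8\ell^2\le1/\gamma$. By the choice of $\gamma_0$, we may assume that ℓ exceeds any required absolute constant. Set
$$k=\ell^2,\qquad M=\ell/\eta,\qquad\Lambda=k\eta^{-H}.$$

*1) Costs:* A *linear* edge has $g(y)=y$. A *rectifying* edge has
$$g(y)=y+\theta q(y),\qquad q(y)=\sqrt{1+y^2}-1 .$$
In both cases $\phi(x)=\int_0^xg^{-1}$. Since $|g'-1|\le\theta\le1-\kappa^{-1/2}$ and $|g''|\le\theta$, these costs satisfy Assumption 1(a), $x^0=0$ and $|\phi'''|\le1$. A *bundle of width $w$* consists of $w$ identical parallel edges.

*2) Graph:* One node is the *ground*, and its potential is fixed at 0. We define *modules* recursively. Each has a level, a scale $W$, and an outside node called its *port*. The edges that join a module to its port are its *output edges*.

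A module of level 0 is a single node, called a *leaf*. Linear bundles of widths $W$ and $\eta W$ join it to the ground and to its port, respectively.

A module of level $h\ge1$ has *core* nodes $(j,\xi)$, with $0\le j\le\ell$ and $\xi\in\{\pm1\}^k$. Let $\xi^i$ be ξ with coordinate $i$ negated. Let $w_0=w_\ell=1$ and $w_j=2$ otherwise, and set
$$\nu=\frac1{2\ell\,2^k},\qquad\mu(j,\xi)=w_j\nu .$$
Then μ is a probability distribution on the core. The module has three parts.

- For each $j<\ell$, ξ and $i$, a rectifying bundle of width $\nu W$ goes from $(j,\xi)$ to $(j+1,\xi^i)$. The total width between consecutive layers is $W\ell/2$.
- A linear bundle of width $\eta W2^{-k}$ joins each node $(\ell,\xi)$ to the port.
- Each node $(j,\xi)$ is the port of $w_jM$ *children*, which are disjoint modules of level $h-1$ and scale $\nu W/(\eta M)$.

The output edges of the children at $(j,\xi)$ have total width $\mu(j,\xi)W$. The scales of all the children sum to $W/\eta$.

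The whole network is one module of level $H$ and scale $W_H$, whose port is called the *root*. A linear bundle of $\eta W_H$ *test edges* goes from the root to the ground. All widths are rational multiples of $W_H$, which we choose so that they are integers.

*3) Supplies:* Each module has a *type* $\sigma\in\{+1,-1\}$. Given its type, a module of positive level assigns types to its children, using fresh randomness.

First it draws $c\in\mathbb R^k$ in independent blocks of 16 coordinates. For $\sigma=+1$, each block of $\ell c$ is uniform on $\{\pm1\}^{16}$. For $\sigma=-1$, it is uniform on the 32 vectors with one entry $\pm4$ and all other entries zero. Both block laws have mean zero and identity covariance. In both cases $\|c\|=1$ and $|c_i|\le4/\ell$, whereas
$$\|c\|_1=\ell\ \text{ if }\sigma=+1,\qquad\|c\|_1=\ell/4\ \text{ if }\sigma=-1. \tag{5}$$
Let $\psi(a)=\frac1{10}\arctan a$, and define
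$$u^0(\xi)=\psi(c'\xi),\qquad F_c(\xi)=u^0(\xi)+\sum_{i=1}^k\big(u^0(\xi)-u^0(\xi^i)\big).$$
Taylor's formula and $\sum_i|c_i|^3\le4/\ell$ give
$$F_c(\xi)=F(c'\xi)+O(1/\ell),\qquad F(a)=\psi(a)+2a\psi'(a)-2\psi''(a). \tag{6}$$
We have $|F|\le0.4$, and the first three derivatives of $F$ are bounded. In particular, $|F_c|\le\frac12$.

Next, round $w_jMF_c(\xi)/2$ toward zero and add $w_jM/2$. A uniformly random set of that many children at $(j,\xi)$ receives type $+1$, and the others receive type $-1$. Their average type is within $2/M$ of $F_c(\xi)$. Since $F_c$ is odd, exactly half of all the children of the module have type $+1$.

A leaf of type σ and scale $W$ has supply $W(\sigma\Lambda-m)$, where the constant $m$ is chosen below. The ground balances the leaves, and all other supplies are zero. Exactly half of the leaves have each type, so the supply of the ground is a known constant.

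### B. Propagation of the Types

Hold the port of a module at potential $t$, and impose flow conservation at the nodes of the module. The resulting potentials exist and are unique, because they minimize a strongly convex function. Let $\eta W I_{h,\sigma}(t)$ be the flow delivered to the port.

The function $I_{h,\sigma}$ depends neither on $W$ nor on the random choices. Indeed, any two possible vectors $c$ for the same type differ by a signed permutation, which induces an automorphism of the core. By induction, all realizations with the same level, scale and type are isomorphic, supplies included.

*Proposition 3:* For all $h$, σ and $t_1<t_2$,
$$1-6\eta\le\frac{I_{h,\sigma}(t_1)-I_{h,\sigma}(t_2)}{t_2-t_1}\le1 .$$

*Proof:* At level 0 the quotient is $1/(1+\eta)$. Let $h\ge1$, and divide all widths by $W$. The difference of the two solutions is the potential of a linear resistor network whose conductances are secant slopes. Each core bundle has conductance at least $\nu/2$. By induction, the children at a core node act as a conductance of at least $\mu/2$ to the ground.

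The quotient equals the effective conductance from port to ground, divided by η. The output bundles have total conductance η, which gives the upper bound.

For the lower bound, send a unit flow from the port. Spread it evenly over the output bundles and over the bundles between each pair of consecutive layers, and let each core node send μ to the ground. The energy is at most $1/\eta+\ell(4/\ell)+2$. By Thomson's principle, the quotient is at least $1/(1+6\eta)$. ∎

Hence $I_{h,\sigma}$ has a unique zero $v_{h,\sigma}$. Let $\Delta_h=(v_{h,+}-v_{h,-})/2$, so that $\Delta_0=\Lambda$. The next proposition shows that one level reduces this separation by a factor that does not depend on ℓ.

*Proposition 4:* If $\Delta_{h-1}\ge k$, then $\Delta_h\ge\eta\Delta_{h-1}$, and both $v_{h,+}$ and $v_{h,-}$ lie in $[v_{h-1,-},v_{h-1,+}]$.

*Proof:* Write $\Delta=\Delta_{h-1}$ and hold the port at $v_{h,\sigma}$. Rescale the potentials affinely so that $v_{h-1,\pm}$ become $\pm1$. Let $u$ be the rescaled potential on the core and $t_\sigma$ that of the port. No net flow reaches the port, so $t_\sigma=\operatorname{avg}_\xi u(\ell,\xi)$.

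For a function $p$ on the core, let $\nabla p$ be its value at the tail of a core bundle minus its value at the head. Define
$$\langle u,p\rangle=\sum_{\text{bundles}}\nu\,\nabla u\,\nabla p+\sum_{\text{nodes}}\mu\,up,\qquad\|p\|_*^2=\langle p,p\rangle .$$

*Step 1: a bound on the last layer.* We claim that
$$\operatorname{avg}_\xi p(\ell,\xi)^2\le4\|p\|_*^2. \tag{7}$$
Start at a uniform node of layer ℓ and follow uniform bundles back to layer 0, visiting nodes $(j,\xi_j)$. For every $j$,
$$p(\ell,\xi_\ell)^2\le2p(j,\xi_j)^2+2\ell\sum_{\text{path}}(\nabla p)^2 .$$
Take expectations and average over $j$ with weights $w_j/(2\ell)$. The right side becomes $2\sum\mu p^2+4\sum\nu(\nabla p)^2$, which proves (7).

*Step 2: comparison with the linear solution.* Regard $u^0$ as a function on the core that does not depend on $j$. The definition of $F_c$ gives $\langle u^0,p\rangle=\sum\mu F_cp$ for all $p$. In particular, $\|u^0\|_*\le\frac12$.

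By Proposition 3, the children at a core node deliver the flow $W\Delta\mu\,(F_c-u+\chi)$, where
$$|\chi|\le2/M+6\eta(1+|u|)\le8\eta(1+|u|).$$
Let $q_\Delta(y)=q(\Delta y)/\Delta$. This function is 1-Lipschitz, vanishes at 0, and is within $1/\Delta$ of $|y|$. Multiplying the conservation equations by $p$ and summing gives
$$\langle u-u^0,p\rangle=-\theta\sum\nu\,q_\Delta(\nabla u)\nabla p+\sum\mu\chi p-\eta\operatorname{avg}_\xi\big[(u(\ell,\xi)-t_\sigma)\,p(\ell,\xi)\big]. \tag{8}$$
Taking $p=u-u^0$ and using (7), we get $\|u-u^0\|_*\le(\theta+12\eta)\|u\|_*+8\eta$. Since $\theta\le10^{-4}$,
$$\|u-u^0\|_*\le\theta,\qquad\|u\|_*\le1. \tag{9}$$

*Step 3: the potential of the port.* Now choose $p$ so that $\langle z,p\rangle=\operatorname{avg}_\xi z(\ell,\xi)$ for all $z$. By (7), $\|p\|_*\le2$. By symmetry, $p(j,\xi)=p_j$ depends only on $j$. Taking for $z$ the constant 1, and then the indicator of layers $0,\dots,j$, gives
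$$\sum_{i\le\ell}w_ip_i=2\ell,\qquad p_{j+1}-p_j=\ell^{-2}\sum_{i\le j}w_ip_i\quad(j<\ell).$$
It follows that $p$ is positive and increasing, that $p_\ell\ge1$, and that
$$(2j+1)p_0/\ell^2\le p_{j+1}-p_j\le2/\ell .$$
Summing over $j$, we obtain $\frac12\le\max\{p_0,1-p_0\}\le p_\ell-p_0\le2$.

For this $p$, the left side of (8) equals $t_\sigma$, because $u^0$ is odd. The last term of (8) vanishes. Using (9) to replace $\nabla u$ by $\nabla u^0$ and to bound χ, we obtain
$$|t_\sigma-\theta s_\sigma(p_\ell-p_0)|\le34\theta^2, \tag{10}$$
where
$$s_\sigma=\frac1{2\ell}\operatorname{avg}_\xi\sum_iq_\Delta\big(u^0(\xi)-u^0(\xi^i)\big)=\frac{\|c\|_1}{\ell}\operatorname{avg}_\xi\psi'(c'\xi)+O(1/\ell).$$
The last equality uses Taylor's formula and $\Delta\ge k$.

Since $\operatorname{avg}_\xi(c'\xi)^2=1$, Jensen's inequality gives $\frac1{20}\le\operatorname{avg}_\xi\psi'(c'\xi)\le\frac1{10}$. By (5), $s_+-s_-\ge\frac1{50}$ for large ℓ. Hence (10) gives $|t_\sigma|\le1$ and
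$$t_+-t_-\ge\theta/100-68\theta^2\ge2\eta .$$
Undoing the rescaling proves both claims. ∎

By the choice of Λ, Proposition 4 applies at every level up to $H$. Thus $\Delta_H\ge\eta^H\Lambda$.

Changing $m$ translates all the $v_{h,\sigma}$ equally. We choose $m$ so that $v_{H,\pm}=\pm\Delta_H$. The intervals in Proposition 4 are nested, so $|m|\le\Lambda$.

Let σ be the type of the top module. The potential $t$ of the root satisfies $I_{H,\sigma}(t)=t$, and each test edge carries the flow $t$. Proposition 3 therefore gives
$$\sigma x_e^*\ge\eta^H\Lambda/3\quad\text{on every test edge }e. \tag{11}$$

### C. The Spectral Gap

*Proposition 5:* The network has spectral gap at least $1/(8k)\ge\gamma$.

*Proof:* Let λ vanish at the ground, and let $\mathcal E=\|A'\lambda\|^2$. Over all output edges of level $h$, let $S_h$ be the sum of $\lambda^2$ at the inner endpoint, and let $B_h$ be the sum of $\lambda^2$ at the port. Let $O_h$ be the contribution of these edges to $\mathcal E$. Let $K_h$ be the contribution of the core edges of level $h$, or of the leaf-to-ground edges if $h=0$. Set $B_{-1}=0$.

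For $h\ge1$, $B_{h-1}$ is the sum of $W\mu\lambda^2$ over the core nodes of level $h$. Hence (7) gives the first of the inequalities
$$S_h\le4\eta(B_{h-1}+K_h),\qquad B_h\le2S_h+2O_h .$$
The second holds edge by edge, and both are immediate for $h=0$. Summing over $h$ yields $\sum B_h\le3\mathcal E$ and $\sum S_h\le\mathcal E$.

Now write $\sum_id_i\lambda_i^2$ as the sum, over edges, of $\lambda^2$ at both endpoints. Core edges contribute at most $k\sum B_h$, output edges at most $4\mathcal E$, and edges at the ground at most $\mathcal E$. The total is at most $4k\mathcal E$, and (2) applies. ∎

### D. Concealment of the Types

*Proposition 6:* Fix $J\le\ell^{1/4}$ children of a module and an assignment $\sigma_1,\dots,\sigma_J$ of types to them. The probabilities of this assignment under the two types of the module are positive, and their ratio is $1+O(\ell^{-1/4})$.

*Proof:* Let the children have ports with cube coordinates $\xi_1,\dots,\xi_J$. Given $c$, their types are sampled without replacement. By (6) and $M\ge\ell$, the conditional probability of the assignment is $G(c)(1+O(J^2/\ell))$, where
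$$G(c)=\prod_{s=1}^J\frac{1+\sigma_sF(c'\xi_s)}2 .$$
We compare the two expectations of $G$ by Lindeberg's method, changing the law of one block at a time.

Condition on the other blocks, and let $\bar c$ have the chosen block set to zero. Any possible value $y$ of that block has $\|y\|_1\le16/\ell$. The first three derivatives of $\tau\mapsto\ln G(\bar c+\tau y)$ are therefore $O(J/\ell)$, $O(J/\ell^2)$ and $O(J/\ell^3)$. For $\tau\in[0,1]$, it follows that $G(\bar c+\tau y)=\Theta(G(\bar c))$ and that its third derivative is $O((J/\ell)^3)G(\bar c)$.

The two block laws have equal first and second moments. Taylor's formula thus shows that one replacement changes $\mathbb EG$ by a factor $1+O((J/\ell)^3)$. There are $\ell^2/16$ blocks, so the total factor is $1+O(J^3/\ell)$. ∎

We compose this estimate across levels with the coupling used for sabotage and conflict complexity [13], [14].

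*Proposition 7:* Let an algorithm make at most $Q$ queries. Its runs under the two types of the top module can be coupled so that they differ with probability at most $Q\ell^{-H/5}$.

*Proof:* We generate the types on demand. Every module starts *closed*. When it *opens*, it requests its own type from its parent, except that the top module reads its type directly. A leaf opens when its supply is first queried.

Consider a module of positive level that receives a request. Let $\mathsf p_+$ and $\mathsf p_-$ be the conditional laws of the requested type, given the module's earlier answers, under its two possible types. Let $J_0=\lfloor\ell^{1/4}\rfloor$.

- An open module of type σ answers from $\mathsf p_\sigma$.
- On each of its first $J_0$ requests, a closed module stays closed with probability equal to the mass of $\min(\mathsf p_+,\mathsf p_-)$, and answers from that measure, normalized. Otherwise it opens, learns σ, and answers from the normalized remainder $\mathsf p_\sigma-\min(\mathsf p_+,\mathsf p_-)$.
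- On request $J_0+1$, a closed module opens before answering.

In every case, given the type of the module, the answer has law $\mathsf p_\sigma$. The rest of the process therefore has the same law as if the top module had drawn the types of its children in advance. Once those types are fixed, the same argument applies one level down. By induction, the algorithm sees the correct distribution of supplies.

Let $N_h$ be the number of modules of level $h$ that open. Modules of level $h$ receive $N_{h-1}$ requests in total. By Proposition 6, a request causes an opening under the second rule with probability $O(\ell^{-1/4})$. An opening under the third rule consumes more than $J_0$ requests. Hence, for large ℓ,
$$\mathbb EN_h\le O(\ell^{-1/4})\,\mathbb EN_{h-1}\le\ell^{-1/5}\,\mathbb EN_{h-1}.$$
Since $N_0\le Q$, the top module opens with probability at most $Q\ell^{-H/5}$. Until it opens, the process does not use its type. ∎

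### E. Proof of Theorem 2

By Proposition 5, the network satisfies Assumption 1. Suppose that an algorithm makes at most $\ell^{H/5}/2$ queries, and choose the top type σ uniformly.

On each test edge, Proposition 7 gives $\sigma\hat x_e\le0$ with probability at least $\frac14$. By (11),
$$\mathbb E\|\hat x-x^*\|^2\ge\eta^{2H+1}W_H\Lambda^2/36 .$$
The scales of the leaves sum to $\eta^{-H}W_H$. Sending the supply of every leaf directly to the ground is feasible and costs at most $2\Lambda^2\eta^{-H}W_H$. Since $f(x)\ge\|x\|^2/4$, every realization satisfies
$$\|x^*\|^2\le8\Lambda^2\eta^{-H}W_H .$$
Accuracy ε would therefore require $\varepsilon^2\ge\eta^{3H+1}/288>\theta^{10H}$, contrary to the hypothesis. Finally, $\ell^{H/5}/2\ge\gamma^{-H/11}$ when $\gamma_0$ is small enough. ∎

## V. BOUNDED DEGREES AND PRESCRIBED EDGES

### A. Simple Graphs of Degree Four

*Theorem 3:* Let $\kappa>1$ and let γ be smaller than a suitable absolute constant. Let $H\ge1$ be an integer, and suppose that $\gamma^{1/10}\le\varepsilon\le\theta^{5H}/3$. Then accuracy ε under Assumption 1 requires at least $\gamma^{-H/22}$ queries, even on simple graphs of maximum degree four.

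For fixed κ and $\varepsilon=\gamma^{1/10}$, the bound is $\exp(\Omega(\log^2(1/\gamma)))$.

*Proof:* Start from the network of Theorem 2 for gap $\sqrt\gamma$ and accuracy $3\varepsilon$. There is an absolute $c_0\in(0,1]$ such that every even order of at least four admits a simple cubic graph whose second Laplacian eigenvalue is at least $c_0$ [15]. Let $K$ be the least even integer with $K\ge4/(c_0\varepsilon^2)$.

Replace node $i$ by such a graph on $Kd_i$ vertices, called a *cloud*. Give its edges the cost $x^2/2$, and spread $b_i$ evenly over its vertices. Replace each edge $e$ by $K$ disjoint paths of $K$ edges, each edge having cost $\phi_e(Kx)/K^2$. Attach the paths so that each cloud vertex ends exactly one of them. The new graph is simple, has maximum degree four, and satisfies Assumption 1(a).

*Spectral gap.* Let $u$ be a function on the new graph, let $\mathcal E$ be the sum of its squared differences across edges, and let $\bar u_i$ be its cloud means. The squared deviations from these means sum to at most $\mathcal E/c_0$. The squared difference between two vertices of a path is at most $K$ times that path's contribution to $\mathcal E$. Averaging over the paths of each original edge gives $\|A'\bar u\|^2=O(\mathcal E)$. By (2), for some $a$,
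$$\sum_id_i(\bar u_i-a)^2=O(\mathcal E/\sqrt\gamma).$$
Comparing each vertex with the first vertex of its path now gives $\sum_v(u_v-a)^2=O(K^2\mathcal E/\sqrt\gamma)$. The new gap is thus $\Omega(\sqrt\gamma\,\varepsilon^4)$, which is at least γ.

*Optimal flow.* Let $\tilde x$ carry $x_e^*/K$ on each path of $e$, and complete it by minimum-norm flows inside the clouds. The cloud flows have squared norm at most $2\|x^*\|^2/(c_0K)$. Hence $\tilde x$ costs at most $f(x^*)+\|x^*\|^2/(c_0K)$.

Conversely, summing a feasible flow of the new network over the paths of each edge gives a feasible flow of the original one. By Jensen's inequality, the new optimal cost is at least $f(x^*)$. All second derivatives here are at least $\frac12$. By strong convexity, the new optimum $x^\sharp$ satisfies $\|x^\sharp-\tilde x\|\le\varepsilon\|x^*\|$, and so $\|x^\sharp\|\le2\|x^*\|$.

*Reduction.* Take an algorithm of accuracy ε for the new network. To estimate $x_e^*$, run it on a uniform one of the $K^2$ path edges of $e$ and multiply the result by $K$. This has accuracy $3\varepsilon$ on the original network and uses no additional supply queries. Theorem 2 gives the bound. ∎

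### B. A Prescribed Edge

*Theorem 4:* For every $\kappa>1$ there is $\alpha>0$ such that, for infinitely many $N$, some $N$-node network satisfying Assumption 1 with $\gamma=\frac16$ has an edge $e$ with the following property. Any algorithm that estimates $x_e^*$ within 1 with probability at least $\frac23$, for all supplies with $|b_i|\le8d_i$, makes at least $N^\alpha$ queries.

*Proof:* Let $w=2/\theta$, and take a tree of depth $2H+1$ in which every internal node has $2w$ children. Direct each edge from child to parent. Merge the deepest nodes into a ground node, and add an edge $e$ from the root to the ground. All edges are rectifying.

Define a random function $U$, starting from $U=4$ at the root.

- A node with $U=0$ gives all its children the value 0.
- A node of depth less than $H$ with $U>0$ gives a uniformly random half of its children the value $U+4-\theta$, and the others the value $\max\{U-4-\theta,0\}$.
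- A node of depth at least $H$ gives all its children the value $\max\{U-4,0\}$.

Then $U=0$ at the ground. Give supply $8d_i$ to the nodes of depth at least $H$ with $U>0$, and zero to all others. Attach a second copy of the tree at the ground, with negated supplies, so that the supplies sum to zero.

We check that the net outflow produced by the potentials $U$ is at most the supply at each non-ground node of the first copy. This is clear where $U=0$. It is also clear where the supply is $8d_i$, since every edge flow has magnitude at most 8. At any other node, the outflow to the parent is at most 8, and the inflow from the children is at least
$$w\,[g(4-\theta)+g(-4-\theta)]\ge4\theta w=8 .$$
Consequently the optimal potentials satisfy $\lambda\ge U$ on this copy. Otherwise the set $\{U>\lambda\}$ would have strictly larger outflow under $U$ than under λ, where its outflow equals its total supply. Hence $x_e^*\ge g(4)\ge4$, whereas $x_e^*=0$ when $b=0$.

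A fixed node has nonzero supply only if a sum of $H$ independent uniform steps $\pm4-\theta$ exceeds $-4$. By Hoeffding's inequality, this has probability $e^{-\Omega(\theta^2H)}$ for large $H$. A union bound over the queries made on input $b=0$ shows that $e^{\Omega(\theta^2H)}$ queries are needed. Since $N=(2w)^{O(H)}$, this is at least $N^\alpha$.

It remains to bound the gap. Let λ vanish at the ground. Summing $\lambda_{\rm parent}^2\le2\lambda_{\rm child}^2+2(\lambda_{\rm parent}-\lambda_{\rm child})^2$ over the tree edges gives $(w-1)\sum_i\lambda_i^2\le\|A'\lambda\|^2$. All non-ground degrees equal $2w+1$, so (2) is at least $\frac16$. ∎

## VI. CONCLUSIONS

For a fixed curvature ratio κ > 1 and sufficiently small γ and ε, estimating optimal flows in relative mean square takes $(1/\gamma)^{\Theta(\log(1/\varepsilon))}$ queries per edge in the worst case. Solving the Poisson equation by random walks, in the spirit of the suggestion in [1], removes all dependence on the size of the network. The polynomial factor that the method pays at each nonlinear iteration cannot be avoided, even with complete knowledge of smooth costs.

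Three questions remain open here. The constants in the two exponents differ, and the bounds do not match in their dependence on large κ. For bounded degrees, we have matched the upper bound only when $\varepsilon\ge\gamma^{1/10}$. Finally, costs whose curvature is unbounded near a capacity, such as the one simulated in [1], lie outside Assumption 1.
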